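\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{claim}[theo]{Claim}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hb}{\hat\beta}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title[A corrected prediction bound for the LASSO]
{On a prediction bound for the LASSO with coherent designs:
a counterexample and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chr\'etien stated a prediction bound of order $\sigma^2s\log p$ for the
LASSO, assuming only that a certain index of the design matrix is small. We
show that this theorem is false, so that it has no proof at full strength.
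There is an explicit design satisfying its hypotheses on which the squared
prediction error is at least $\sigma^2n/4$ with high probability. This happens
even for one-sparse vectors, for all tuning parameters, and whatever unit
columns are appended to the design. We then give a short proof of the stated
inequality, with its original constants, tuning parameter and probability,
under two additional hypotheses: a compatibility condition, and $\alpha\ge1$
in the confidence level $1-p^{-\alpha}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider observations
\begin{equation}
y=X\beta+\epsilon,\qquad X\in\R^{n\times p},\qquad
\epsilon\sim\mathcal N(0,\sigma^2I),
\end{equation}
where $\beta$ has $s$ nonzero components. For $\lambda>0$, a LASSO estimator
\cite{Tib} is any
\begin{equation}\label{lasso}
\hb\in\operatorname*{argmin}_{x\in\R^p}\
\frac12\|y-Xx\|_2^2+\lambda\|x\|_1 .
\end{equation}
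Its squared prediction error $\|X(\hb-\beta)\|_2^2$ has been bounded at the
rate $\sigma^2s\log p$ under incoherence \cite{CP}, restricted eigenvalue
\cite{BRT} and compatibility \cite{vdGB,SZ} conditions. The main theorem of
Chr\'etien's paper \cite[Theorem 2.4]{Chr} asserts this rate under a condition
on an index $\gamma$ which can only decrease when columns are added to $X$. It
is inferred there \cite[Theorem 4.1]{Chr} that essentially any design attains
the rate once a random matrix has been appended to it.

Other results point in the opposite direction. Cand\`es and Plan
\cite[Section 2]{CP} gave examples where the LASSO predicts poorly. Dalalyan,
Hebiri and Lederer \cite[Section 4]{DHL} found a design on which it misses the
above rate for a two-sparse vector and every $\lambda$; see also \cite{ZWJ}.
Bellec \cite[Theorem 3.1]{Bel} and van de Geer \cite{vdG} proved lower bounds
in terms of compatibility constants. These results are not stated in terms of
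$\gamma$, and we know of no earlier refutation or correction of \cite{Chr}.

This note began as an attempt to simplify the proof of
\cite[Theorem 2.4]{Chr}. That aim cannot be met at full strength, because
\emph{the theorem is false as stated}. We prove two things instead.
\begin{itemize}
\item The conclusion can fail by a factor of order $n/(s\log n)$ while all
the hypotheses hold (Theorem \ref{counter}). The construction uses symmetric
pairs of columns, as in \cite[Example 2]{DHL}. We place them very close to a
column of the support, and add further columns to make the index small.
\item The conclusion holds, with unchanged constants, if one adds a
compatibility condition and takes $\alpha\ge1$ (Theorem \ref{main}).
\end{itemize}
Bounds of the second kind are known; see \cite{SZ,DHL,BLT} and
\cite[Section 1]{Bel}. Our proof borrows from \cite{DHL} the removal of the
noise in the span of the support, and from Bellec and Tsybakov \cite{BT} the
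combination of Gaussian concentration with the Lipschitz property of the
fitted vector. What it adds is a brief derivation of the exact inequality
announced in \cite{Chr}. No result of \cite{Chr} is used.

Section \ref{results} recalls the statement in question, presents our results
and locates the error in the original argument. Section \ref{proofs} contains
the proofs. Section \ref{append} treats appended random matrices. The appendix
shows that Theorem \ref{main} does not extend to $\alpha<1$.

\subsection{Notations and preliminary assumptions}
Throughout, $p\ge2$, $\sigma>0$, and the columns $X_j$ of $X$ have unit
Euclidean norm. The support of $\beta$ is $S$, with $|S|=s\ge1$. Subscripts
$S$ and $S^c$ select columns or coordinates, and $\smin$, $\smax$ are the
extreme singular values. The canonical basis of $\R^n$ is $e_1,\dots,e_n$, and
$d(v,E)$ is the Euclidean distance from $v$ to a set $E$. We write $m$ for the
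integer denoted by $\nu n$ in \cite{Chr}. For $\alpha>0$ we set
\[
a=\sigma\sqrt{(2\alpha+1)\log p+\log2},\qquad
b=\sigma\sqrt{2\alpha\log p+\log(2m)} .
\]

\section{Main results}\label{results}

\subsection{The index and the claimed bound}
For $\rho_-\in(0,1)$, the index of \cite{Chr} is
\[
\gamma_{m,\rho_-}(X)=\sup_{\|v\|_2\le1}\
\inf\left\{\|X_I^tv\|_\infty:\ |I|=m,\ \smin(X_I)\ge\rho_-\right\}.
\]
Put
\[
M=\max_{|T|\le n}\smax(X_T),\qquad
\kappa_0=\rho_-\,\smin(X_S),\qquad
\theta_0=\frac{mM\,\gamma_{m,\rho_-}(X)}{\kappa_0}.
\]
The design hypothesis of \cite[Theorem 2.4]{Chr} is $\theta_0\le1$. The
constant $B_{X,\nu,\rho_-}$ in that theorem satisfies
$B_{X,\nu,\rho_-}M=\theta_0/(1-\theta_0)$, and is finite only for
$\theta_0<1$. The theorem therefore reads as follows.

\begin{claim}[{\cite[Theorem 2.4]{Chr}}]\label{claim}
Let $(\kappa,\theta)=(\kappa_0,\theta_0)$. If $\theta<1$, $s\le m$ and
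\begin{equation}\label{tuning}
\lambda\ge a+\frac{\theta}{1-\theta}\,b,
\end{equation}
then, with probability greater than $1-p^{-\alpha}$,
\begin{equation}\label{bound}
\frac12\|X(\hb-\beta)\|_2^2\le\frac{s\,(\lambda+a)(\lambda+b)}{\kappa}.
\end{equation}
\end{claim}

\subsection{A counterexample}
Let $c=\sqrt{1-n^{-2}}$. Let $A_n$ be the matrix whose columns are the
following unit vectors, in this order and with repetitions removed:
\begin{align}
&e_1,\dots,e_n;\notag\\
&c\,e_1\pm\frac1n\,e_j,\qquad 2\le j\le n;\label{pairs}\\
&\cos\Big(\frac{\pi l}{n^2}\Big)e_{2k-1}+\sin\Big(\frac{\pi l}{n^2}\Big)e_{2k},
\qquad 1\le k\le \frac n2,\quad 0\le l<n^2.\label{fans}
\end{align}
For $n\ge3$ it has at most $n^3$ columns. The vectors \eqref{fans} make the
index small, and the vectors \eqref{pairs} make the LASSO fit the noise.

\begin{theo}\label{counter}
Let $n\ge576$, $1\le s\le m\le n/2$ and $\rho_-\in(0,1)$. Let $X$ be $A_n$, or
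$A_n$ followed by any finite number of unit columns. Let $S=\{1,\dots,s\}$,
$\beta_1=\sigma n^3$ and $\beta_j=\sigma$ for $2\le j\le s$. Then
\begin{equation}\label{small}
\smin(X_S)=1,\qquad \gamma_{m,\rho_-}(X)\le\frac{\pi}{2n^2},\qquad
\theta_0\le\frac1{\rho_-\sqrt n}.
\end{equation}
Moreover, on an event of probability at least $1-12/n$ which depends only on
$\epsilon$, every solution of \eqref{lasso}, for every $\lambda>0$, satisfies
\begin{equation}\label{lower}
\frac12\|X(\hb-\beta)\|_2^2\ge\frac{\sigma^2n}{8}.
\end{equation}
\end{theo}

To compare this with Claim \ref{claim}, take $X=A_n$ with $n\ge4/\rho_-^2$.
Then $\theta_0\le1/2$, so $\lambda=a+b$ satisfies \eqref{tuning}. Since
$b\le a$ and $p\le n^3$, the right hand side of \eqref{bound} is at most
\[
\frac{9sa^2}{\rho_-}\le\frac{9(6\alpha+4)}{\rho_-}\,\sigma^2s\log n .
\]
Thus, for any fixed $\alpha$ and $\rho_-$, the claim fails for large $n$
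whenever $s=o(n/\log n)$. For instance, let
\[
n=10^5,\qquad s=m=1,\qquad \alpha=1,\qquad \rho_-=1/2 .
\]
The claim says that $\frac12\|X(\hb-\beta)\|_2^2\le2100\,\sigma^2$ with
probability greater than $0.999$. By \eqref{lower}, this quantity is at least
$12500\,\sigma^2$ with probability greater than $0.999$.

\subsection{A corrected bound on $\|X(\hb-\beta)\|_2^2$}
We use the compatibility condition in the form given in \cite[(10)]{DHL}:
\begin{equation}\label{compat}
\|h_S\|_1\le\sqrt{s/\kappa}\,\|Xh\|_2+\theta\,\|h_{S^c}\|_1
\qquad\text{for all }h\in\R^p .
\end{equation}

\begin{theo}\label{main}
Let $\alpha\ge1$ and $s\le m$. Suppose that \eqref{compat} holds for some
$\kappa\in(0,1]$ and $\theta\in[0,1)$, and that $\lambda$ satisfies
\eqref{tuning}. Then \eqref{bound} holds with probability greater than
$1-p^{-\alpha s}$.
\end{theo}

In particular, Claim \ref{claim} becomes true if one adds that $\alpha\ge1$
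and that \eqref{compat} holds for $(\kappa_0,\theta_0)$. Another option is to
change the index. Let
\[
\mu_S=\max_{i\in S,\ j\notin S}|\la X_i,X_j\ra|,
\]
with $\mu_S=0$ if $S^c$ is empty.

\begin{coro}\label{coherence}
If $\alpha\ge1$ and $\rho_-\le\smin(X_S)$, then Claim \ref{claim} holds with
$\mu_S$ in place of $\gamma_{m,\rho_-}(X)$ in the definition of $\theta_0$.
\end{coro}

The proof shows that $M$ may also be replaced by $1$ here. The correlations
among the columns outside $S$ are then unrestricted, so $X$ may contain
singular submatrices, as was intended in \cite{Chr}.

\subsection{Comments}
The argument of \cite{Chr} breaks down in its Sections 3.2.5 and 3.2.7. Both
rely on the inequality
\begin{equation}\label{wrong}
\|X_I^tX_Sx\|_2\ge\smin(X_I)\,\smin(X_S)\,\|x\|_2 ,
\end{equation}
which is false for rectangular matrices: take $X_I=e_2$ and $X_S=e_1$. If
\eqref{wrong} were valid, choosing $X_I$ almost orthogonal to $X_{S^c}h_{S^c}$,
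as is done there, would give
\begin{equation}\label{H}
\|h_S\|_1\le\frac s\kappa\,\|X^tXh\|_\infty+\theta\,\|h_{S^c}\|_1
\qquad\text{for all }h\in\R^p
\end{equation}
with $(\kappa,\theta)=(\kappa_0,\theta_0)$. Conditions of this type were
studied by Juditsky and Nemirovski \cite{JN}. Lemma \ref{dual} below shows that
\eqref{H} implies \eqref{compat}. So our additional design hypothesis asks for
no more than the invalid step would have supplied. By Theorem \ref{counter}, it
cannot be omitted.

Two further points prevent one from simply inserting \eqref{H} into the
original proof. First, that proof uses
$\bP(\|X^t\epsilon\|_\infty\ge a)\le p^{-\alpha}$. For orthonormal columns and
fixed $\alpha\ge1$, this probability is in fact of order
$p^{1/2-\alpha}/\sqrt{\log p}$. Second, its last step needs
$(1-\theta)\lambda\ge a+\theta b$, which is stronger than \eqref{tuning}. The
proof below needs neither inequality.

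\section{Proofs}\label{proofs}

\subsection{Optimality conditions}
Let $r=y-X\hb$ be the residual, so that $X(\hb-\beta)=\epsilon-r$. The
subgradient conditions for \eqref{lasso} are
\begin{equation}\label{kkt}
|\la X_j,r\ra|\le\lambda,\qquad \la X_j,r\ra\,\hb_j=\lambda|\hb_j|,
\qquad j=1,\dots,p .
\end{equation}
They imply the well known fact that $X\hb$ is a $1$-Lipschitz function of $y$
(see \cite[Proposition 3]{BT}). Indeed, let $\tilde\beta$ and $\tilde r$ be a
solution and its residual for data $\tilde y$. By \eqref{kkt},
$\la r-\tilde r,X\hb\ra\ge0$ and $\la\tilde r-r,X\tilde\beta\ra\ge0$. Adding
these gives
$\|X\hb-X\tilde\beta\|_2^2\le\la y-\tilde y,X\hb-X\tilde\beta\ra$, and hence
\begin{equation}\label{lip}
\|X\hb-X\tilde\beta\|_2\le\|y-\tilde y\|_2 .
\end{equation}

\subsection{Proof of Theorem \ref{counter}}

\subsubsection{The index is small}
Let $\|v\|_2\le1$. For each $k\le m$, the plane spanned by $e_{2k-1},e_{2k}$
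contains a line orthogonal to $v$. One of the vectors \eqref{fans} in this
plane makes an angle at most $\pi/(2n^2)$ with that line. Its inner product
with $v$ is thus at most $\pi/(2n^2)$ in absolute value. The $m$ columns so
chosen are orthonormal, whence $\gamma_{m,\rho_-}(X)\le\pi/(2n^2)$. The columns
of $X_S$ are orthonormal too, and $M\le\sqrt n$ by comparison with the
Frobenius norm. Since $m\le n/2$, \eqref{small} follows.

\subsubsection{An event for the noise}
Write $v'=(v_2,\dots,v_n)$ for $v\in\R^n$. We work on the event
\[
\|\epsilon\|_2\le2\sigma\sqrt n,\qquad
\|\epsilon'\|_2\ge\tfrac34\sigma\sqrt n .
\]
A $\chi^2_k$ variable has mean $k$ and variance $2k$. By Chebyshev's
inequality, the event fails with probability at most
\[
\frac{2n}{(3n)^2}+\frac{2n}{(7n/16-1)^2}\le\frac{12}n .
\]

\subsubsection{The LASSO fits the noise}
Suppose, contrary to \eqref{lower}, that
$\|X(\hb-\beta)\|_2<\sigma\sqrt n/2$. Then
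\[
\|r\|_2\le3\sigma\sqrt n,\qquad \|X\hb-\sigma n^3e_1\|_2\le2\sigma\sqrt n .
\]
In particular $X\hb\ne0$, and the unit vector $w=X\hb/\|X\hb\|_2$ satisfies
$\|w-e_1\|_2\le4n^{-5/2}\le n^{-2}$. Since $1-c\le n^{-2}$, we get
$\|w-ce_1\|_2\le2n^{-2}$.

All columns have unit norm, so \eqref{kkt} gives
$\la r,X\hb\ra=\lambda\|\hb\|_1\ge\lambda\|X\hb\|_2$. Applying \eqref{kkt} also
to the two columns \eqref{pairs} with index $j\ge2$, we obtain
\[
c\,r_1+\frac{|r_j|}n\le\lambda\le\la r,w\ra .
\]
Therefore $|r_j|\le n\la r,w-ce_1\ra\le6\sigma/\sqrt n$ for all $j\ge2$, and
$\|r'\|_2\le6\sigma$. As $n\ge576$,
\[
\|X(\hb-\beta)\|_2\ge\|\epsilon'-r'\|_2\ge\tfrac34\sigma\sqrt n-6\sigma
\ge\tfrac12\sigma\sqrt n ,
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{main}}
Let $\tau=\sigma\sqrt{2\alpha\log p+\log2}$. Then $\tau^2\ge\sigma^2\log8$ and
$\tau\le\min(a,b)$, so \eqref{tuning} gives
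\begin{equation}\label{tau}
(1-\theta)\lambda\ge(1-\theta)a+\theta b\ge\tau .
\end{equation}
Let $V$ be the span of the columns of $X_S$, and let
\[
E=\{z\in V^\perp:\ \|X^tz\|_\infty\le\tau\}.
\]

\subsubsection{A deterministic bound}
Suppose first that $\epsilon\in E$, and put $h=\hb-\beta$. Note that
$X_S^t\epsilon=0$ and $h_{S^c}=\hb_{S^c}$. Using \eqref{kkt}, \eqref{tau} and
\eqref{compat} in turn, we get
\begin{align*}
\|Xh\|_2^2=\la X^t\epsilon,h\ra-\la X^tr,h\ra
&\le\tau\|h_{S^c}\|_1+\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1\\
&\le\lambda\left(\|h_S\|_1-\theta\|h_{S^c}\|_1\right)
\le\lambda\sqrt{s/\kappa}\,\|Xh\|_2 .
\end{align*}
Thus $\|Xh\|_2\le\lambda\sqrt{s/\kappa}$. By \eqref{lip}, it follows that for
every $\epsilon\in\R^n$,
\begin{equation}\label{det}
\|X(\hb-\beta)\|_2\le\lambda\sqrt{s/\kappa}+d(\epsilon,E).
\end{equation}

\subsubsection{Control of $d(\epsilon,E)$}
We use Gaussian concentration in Maurey's form \cite{Mau}: if
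$\zeta\sim\mathcal N(0,\sigma^2I)$ in a Euclidean space and $F$ is a closed set
with $\bP(\zeta\in F)>0$, then
\begin{equation}\label{maurey}
\bE\,e^{d(\zeta,F)^2/(4\sigma^2)}\le\frac1{\bP(\zeta\in F)} .
\end{equation}
Write $\epsilon=\xi+\zeta$, with independent components $\xi\in V$ and
$\zeta\in V^\perp$. Each $\la X_j,\zeta\ra$ is centered Gaussian with variance
at most $\sigma^2$. The union bound and the usual Gaussian tail estimate yield
\[
\bP(\zeta\notin E)\le
p\,\sqrt{\frac2\pi}\,\frac\sigma\tau\,e^{-\tau^2/(2\sigma^2)}
=\frac{\sigma\,p^{1-\alpha}}{\tau\sqrt\pi}
\le\frac1{\sqrt{\pi\log8}}<\frac25 .
\]
We have $d(\epsilon,E)^2=\|\xi\|_2^2+d(\zeta,E)^2$ and
$\bE\,e^{\|\xi\|_2^2/(4\sigma^2)}=2^{(\dim V)/2}\le2^{s/2}$. Markov's
inequality and \eqref{maurey}, applied in $V^\perp$, now give
\[
\bP\left(d(\epsilon,E)^2>3s\tau^2\right)
\le\frac53\,2^{s/2}e^{-3s\tau^2/(4\sigma^2)}
=\frac53\,e^{-s\tau^2/(4\sigma^2)}\,p^{-\alpha s}<p^{-\alpha s}.
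\]
The last step uses $e^{\tau^2/\sigma^2}\ge8>(5/3)^4$.

\subsubsection{Conclusion}
Since $\kappa\le1$ and $\tau\le\lambda$, \eqref{det} shows that, with
probability greater than $1-p^{-\alpha s}$,
\[
\|X(\hb-\beta)\|_2\le\sqrt{s/\kappa}\,\big(\lambda+\sqrt3\,\tau\big)
\le\frac{1+\sqrt3}2\,\sqrt{s/\kappa}\,(\lambda+\tau)
\le\sqrt{2s/\kappa}\,(\lambda+\tau).
\]
Squaring and using $\tau\le\min(a,b)$ gives \eqref{bound}. \qed

\subsection{Proof of Corollary \ref{coherence}}
We start with a standard duality argument.

\begin{lemm}\label{dual}
Condition \eqref{H} implies \eqref{compat}, with the same $\kappa$ and
$\theta$.
\end{lemm}

\begin{proof}
Let $u\in\R^p$ have entries $\pm1$ on $S$ and $0$ elsewhere. By \eqref{H}, the
linear form $h\mapsto\la u,h\ra$ is dominated by the support function of the
compact convex set
\[
\left\{X^tXx+v:\ \|x\|_1\le s/\kappa,\ v_S=0,\ \|v\|_\infty\le\theta\right\}.
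\]
Hence $u=X^tXx+v$ for some such $x$ and $v$. As $\theta<1$, we have
$\|u-v\|_\infty\le1$, so $\|Xx\|_2^2=\la x,u-v\ra\le s/\kappa$. Therefore
\[
\la u,h\ra=\la Xx,Xh\ra+\la v,h\ra
\le\sqrt{s/\kappa}\,\|Xh\|_2+\theta\|h_{S^c}\|_1 .
\]
Maximizing over $u$ gives \eqref{compat}.
\end{proof}

For any $h\in\R^p$,
\[
\frac{\smin(X_S)^2}{s}\,\|h_S\|_1^2\le\|X_Sh_S\|_2^2
\le\|h_S\|_1\,\|X_S^tX_Sh_S\|_\infty .
\]
Writing $X_Sh_S=Xh-X_{S^c}h_{S^c}$, we deduce that
\begin{equation}\label{muS}
\|h_S\|_1\le\frac{s}{\smin(X_S)^2}
\left(\|X^tXh\|_\infty+\mu_S\|h_{S^c}\|_1\right).
\end{equation}
Since $\kappa_0\le\smin(X_S)^2\le1$, $s\le m$ and $M\ge1$, condition \eqref{H}
holds with $\kappa=\kappa_0$ and $\theta=mM\mu_S/\kappa_0$. This $\theta$ is
less than $1$ by hypothesis, so Lemma \ref{dual} and Theorem \ref{main} apply.
\qed

\section{Appending a random matrix does not restore the bound}\label{append}

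Theorem 4.1 of \cite{Chr} concerns the LASSO estimator $\hb_\sharp$ for the
design $X_\sharp=[X,X_0]$, where $X_0$ has $p_0$ independent columns uniformly
distributed on the unit sphere. So that dimensions agree, we read its
prediction error as $X_\sharp\hb_\sharp-X\beta$. The theorem asserts that
\eqref{tuning} implies \eqref{bound} with high probability, after $p$,
$\smin(X_S)$ and $M$ are replaced by $p+p_0$ and by a priori bounds $\smin^*$
and $\smax^*$. Its remaining hypotheses are $s\le m$, the inequality
\begin{equation}\label{p0}
80\,\frac{\log p_0}{p_0}<\frac{L\,\rho_-\,\smin^*}{m\,\smax^*}
\qquad\text{for some }L\in(0,1),
\end{equation}
and the size conditions \cite[(2.8)]{Chr}. With the auxiliary constants fixed,
the latter hold for large $n$ if $s\log^2(p_0)\log n=o(n)$ and
$n\le(p_0/\log p_0)^2$.

\begin{coro}
Theorem 4.1 of \cite{Chr} is false.
\end{coro}

\begin{proof}
Take $X=A_n$ and $\beta$ as in Theorem \ref{counter}, with
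\[
s=m=\alpha=1,\qquad \rho_-=L=\tfrac12,\qquad p_0=n^3,\qquad
\smin^*=1,\qquad \smax^*=\sqrt n .
\]
For large $n$, \eqref{p0} and the size conditions hold. By \eqref{small}, the
corresponding value of $\theta$ is at most $\pi n^{-3/2}$, whether the index is
computed for $X$ or for $X_\sharp$. Hence $\lambda=a+b$ is admissible. The
theorem then asserts a squared error $O(\sigma^2\log n)$ with probability
tending to one. But Theorem \ref{counter} applies to every realization of
$X_0$, and gives $\|X_\sharp\hb_\sharp-X\beta\|_2^2\ge\sigma^2n/4$ with
probability at least $1-12/n$.
\end{proof}

\appendix

\section{The restriction on $\alpha$}

\begin{prop}
For each $\alpha\in(0,1)$, there is a sequence of examples satisfying all the
other hypotheses of Theorem \ref{main} along which the probability of
\eqref{bound} tends to zero.
\end{prop}

\begin{proof}
Fix $\theta<1$ close enough to $1$, and $s=m$ large enough, that
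\[
q:=\frac{(1-\theta)\sqrt{2\alpha+1}+\theta\sqrt{2\alpha}}
{\sqrt{1-\theta^2/s}}<\sqrt2 .
\]
Let $p=n\to\infty$ and $S=\{1,\dots,s\}$. Set $X_i=e_i$ for $i\le s$, and
\[
X_j=\frac\theta s\,(e_1+\dots+e_s)+\sqrt{1-\theta^2/s}\;e_j
\qquad\text{for }j>s .
\]
Here $\smin(X_S)=1$ and $\mu_S=\theta/s$. By \eqref{muS} and Lemma \ref{dual},
\eqref{compat} holds with $\kappa=1$. Choose $\lambda$ with equality in
\eqref{tuning}. The right hand side of \eqref{bound} is then
$O(\sigma^2\log n)$.

Let $\beta_i=t$ for $i\in S$. The matrix $X$ is invertible, so
$\hb-\beta=X^{-1}(\epsilon-r)$, and \eqref{kkt} confines $r$ to a bounded set
which does not depend on $t$. We may therefore take $t=t_n$ so large that, with
probability at least $1-1/n$, $\hb_i>0$ for all $i\in S$. On this event,
\eqref{kkt} gives $r_i=\lambda$ for $i\le s$, and then
\[
r_j\le R:=\frac{(1-\theta)\lambda}{\sqrt{1-\theta^2/s}}
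=(q+o(1))\,\sigma\sqrt{\log n}\qquad\text{for }j>s .
\]
Thus $\|X(\hb-\beta)\|_2^2=\|\epsilon-r\|_2^2\ge\sigma^2N$, where $N$ counts
the indices $j>s$ with $\epsilon_j\ge R+\sigma$. The variable $N$ is binomial
with mean $n^{1-q^2/2+o(1)}$, which grows faster than $\log n$. By Chebyshev's
inequality, $N$ exceeds half its mean with probability tending to one.
\end{proof}

\end{document}
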